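# Direction-corrected Gradient Sampling: An Optimal Error Bound for Subsampled Least-squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based sampling approximates a least-squares (LS) solution by a weighted fit to a Poisson subsample of expected size $r$. Zhu bounded its error, at confidence $1-\delta$, by a data-dependent multiple of $\delta^{-1}r^{-1/2}$. We determine the optimal form of this bound. We add about $\log(1/\delta)$ directional corrections to the gradient norms and keep the estimator unchanged. Once $r\gtrsim d\log(d/\delta)$, the error is of order $(G+W\sqrt{\log(1/\delta)})/\sqrt r$, plus an explicit term for the pilot estimate. Here $G$ is a trimmed sum of gradient norms and $W$ is the largest trimmed sum of absolute gradient projections. For every input matrix and every vector of absolute pilot residuals, we prove a lower bound matching the leading term, up to universal factors in the error and the subsample size. It covers all adaptive sampling rules based on this information, and all estimators. For the mean-squared error we determine the optimal subsample size up to a factor $e^{3\sqrt{d/r}}$. The corrections are needed: on some data sets, gradient-based, leverage-based and A-optimal sampling all lose an unbounded factor.

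## 1 Introduction

A large LS problem is often replaced by a weighted problem on a few randomly chosen rows. The accuracy of the result depends on the sampling probabilities. Leverage scores use only the inputs. Zhu [1] proposed to use the responses too, sampling each row in proportion to the norm of its gradient at a pilot estimate. The justification was a finite-sample error bound whose constant these probabilities approximately minimize.

Minimizing an upper bound need not minimize the error, and this bound is loose in several ways. It grows like $1/\delta$, it requires at least $8d^2\log d/\delta^2$ rows, and its constant is infinite if a row with a nonzero LS residual has a zero pilot residual. Later work identified the probabilities of smallest asymptotic variance. That criterion does not determine the error at high confidence, which also depends on the variance in the worst direction.

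We propose *direction-corrected gradient sampling*. It repeatedly finds the direction in which the current sampling design has the largest variance, and raises the scores of the rows whose gradients point that way. The subsample is still a Poisson sample, and the estimator is still the inverse-probability-weighted LS fit.

Our main theorem bounds the error of this method for arbitrary data and an arbitrary pilot. Its leading term is, up to a constant, at most the Gaussian deviation bound of *every* importance distribution. We then show that this term cannot be improved by dependent or adaptive sampling, or by another estimator, as long as the unsampled responses are known only through their gradient norms. To our knowledge, this is the first characterization of the optimal error that holds for each input matrix, each vector of gradient norms and each small $\delta$.

Section 2 gives the setting and earlier results, Section 3 the algorithm, and Section 4 the upper and lower bounds. Section 5 separates the method from rules based on norms. All proofs are in the Supplementary section.

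*Notation*: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\beta\|_X=\|X\beta\|$, and $\preceq$ is the positive semidefinite order. Throughout,
$$0<\delta\le 1/100,\qquad t=\log(1/\delta),\qquad L=\log(4d/\delta).$$

## 2 Problem Set-up

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and nonzero rows $x_i^T$, and let $y\in\mathbb R^n$. The data are fixed and no model is assumed. Write $\hat\beta=(X^TX)^{-1}X^Ty$ and $e_i=y_i-x_i^T\hat\beta$. The excess squared loss of $\beta$ equals $\|\beta-\hat\beta\|_X^2$. Put
$$u_i=(X^TX)^{-1/2}x_i,\qquad \ell_i=\|u_i\|^2,\qquad \lambda=\lambda_{\min}(X^TX/n).$$
Then $\sum_iu_iu_i^T=I$, the leverage scores $\ell_i$ sum to $d$, and $\|\beta\|\le\|\beta\|_X/\sqrt{n\lambda}$.

Poisson sampling puts row $i$ in the subsample $S$ with probability $p_i$, independently of the other rows. The estimator is
$$\tilde\beta=\arg\min_\beta\sum_{i\in S}p_i^{-1}(y_i-x_i^T\beta)^2. \tag{1}$$

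For $p_i=r\pi_i$ with $\sum_i\pi_i=1$, define
$$\sigma_b^2=n^{-2}\sum_i\|x_i\|^2e_i^2/\pi_i,\qquad \sigma_\Sigma^2=n^{-2}\sum_i\|x_i\|^4/\pi_i .$$
Theorem 1 of [1] states that, with probability $1-\delta$,
$$\|\tilde\beta-\hat\beta\|\le \frac{3\sigma_b}{\lambda\,\delta\sqrt r}, \tag{2}$$
provided $r$ exceeds a threshold that is at least $8\sigma_\Sigma^2\log d/(\lambda\delta)^2$. By Cauchy–Schwarz, $\sigma_\Sigma\ge d\lambda$ for every $\pi$.

**Related Work.** Leverage-based sampling gives worst-case relative-error guarantees in terms of $\|e\|$ [2]. Volume sampling [3] and spectral sparsification [4] refine them. At constant confidence, [4] needs the worst-case optimal $O(d/\epsilon)$ responses for relative excess loss $\epsilon$.

The response-dependent probabilities that minimize the trace of an asymptotic covariance, called A- or L-optimal, were derived in [5, 6, 7]. Imberg et al. [8] treat further criteria, including the largest eigenvalue, by a fixed-point iteration over L-optimal designs. Wang and Xi [9] give a second-order expansion of the risk that accounts for the pilot. Niu et al. [10] give precise finite-sample bounds on the bias and variance of subsampled LS, conditional on a high-probability event. These results concern limits or second moments. We study finite-sample quantiles and optimize over sampling schemes and estimators together.

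The closest lower bound is that of Aronow and Lopatto [11]. For a scalar total with bounded outcomes, they show that Poisson sampling proportional to the ranges is minimax among *unbiased* strategies. Equal ranges without unbiasedness are classical [12]. Theorem 3 below allows vector totals, unequal ranges, bias and adaptivity. Methods that inspect all the signed residuals form a different class, and can even return exact solutions from small weighted subsets [13].

Several of our tools come from earlier work. Hinrichs [14] used the little Grothendieck theorem to prove the existence of good importance densities for integration. Our Lemma 2 adapts the classical Gaussian proof of that theorem [15] to trimmed sums. The benchmark combining a trace with a largest eigenvalue is that of sub-Gaussian mean estimation [16]. Guarding one sampling distribution with another is defensive sampling [17]. The lower bounds use the integration by parts behind the van Trees inequality [18] and a standard two-point change of measure.

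## 3 Direction-corrected Gradient Sampling Algorithm

Let $\beta_0$ be a pilot estimate, and put
$$a_i=|y_i-x_i^T\beta_0|,\qquad z_i=a_iu_i .$$
Up to sign, $z_i$ is the whitened gradient of row $i$ at $\beta_0$. Under Poisson sampling, the weighted sum of the sampled whitened gradients has covariance
$$V(p)=\sum_i(p_i^{-1}-1)\,z_iz_i^T ,$$
where terms with $z_i=0$ are zero. Raising any $p_i$ can only decrease $V(p)$ in the order $\preceq$.

**From scores to probabilities.** For scores $h\in[0,\infty)^n$ and a budget $s>0$, let $P_s(h)$ be the usual capped proportional design [7]:
$$P_s(h)_i=\min\{1,h_i/\tau\},$$
where the threshold $\tau=\tau_s(h)>0$ makes the entries sum to $s$. If $h$ has at most $s$ positive entries, we instead set $P_s(h)_i=\mathbf 1\{h_i>0\}$ and $\tau_s(h)=0$.

**Correcting the scores.** The scores $h_i=\|z_i\|$ minimize $\operatorname{tr}V$, but they may leave a large variance in some direction $v$. We then add $\langle z_i,v\rangle^2$ to $h_i^2$. Lemma 3 shows that one of the first $\lceil\log(2/\delta)\rceil$ designs produced in this way controls the trace and the largest eigenvalue together.

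> **Algorithm 1.** Direction-corrected gradient sampling. Put $s=r/4$ and $K=\lceil\log(2/\delta)\rceil$.
>
> **Initial scores.**
>
> (1) Obtain numbers $\tilde\ell_i\in[\ell_i,2\ell_i]$, and set $h_i^0=a_i\tilde\ell_i^{1/2}$.
>
> **Corrections.** For $k=0,\dots,K-1$:
>
> (2) Set $p^k=P_s(h^k)$ and $q_i^k=\min\{1,2p_i^k\}$.
>
> (3) Find a unit vector $v_k$ with $\nu_k:=v_k^TV(q^k)v_k\ge\frac12\|V(q^k)\|$.
>
> (4) Set $h_i^{k+1}=\big((h_i^k)^2+\langle z_i,v_k\rangle^2\big)^{1/2}$.
>
> **Sampling and estimation.**
>
> (5) Let $k_*$ minimize $\nu_k$, and set $p_i=\max\big\{q_i^{k_*},\ p_i^0,\ \min\{1,r\tilde\ell_i/(8d)\}\big\}$.
>
> (6) Draw a Poisson sample with probabilities $p_i$ and return the estimator (1).

*Remarks on Algorithm 1.* (a) The expected subsample size is at most $2s+s+s=r$. The probabilities depend on $y$ only through $a$.

(b) Exact whitening is unnecessary. Sketching provides the $\tilde\ell_i$ and a matrix $R$ for which $XR$ has nearly orthonormal columns [19]. Step (3) can then be done by the power method, at cost $O(nd)$ per iteration. The direction is stored as a vector $w_k$ with $\|Xw_k\|=1$, so that $\langle z_i,v_k\rangle=a_ix_i^Tw_k$. The probabilities thus cost $(nd+d^3)\operatorname{polylog}(n/\delta)$ operations, compared with $O(nd)$ in [1]. If these randomized routines are used, their failure probability is added to $\delta$.

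## 4 Error Bound Analysis

For $h\in[0,\infty)^n$ and real $m\ge0$, define the *trimmed sum*
$$T_m(h)=\max_{\tau\ge0}\Big\{\sum_i\min(h_i,\tau)-m\tau\Big\}. \tag{3}$$
For integer $m$, this is the sum of all but the $m$ largest entries. Put
$$G_m=T_m\big((\|z_i\|)_i\big),\qquad W_m=\max_{\|v\|=1}T_m\big((|\langle z_i,v\rangle|)_i\big),$$
$$\Phi_m(a,\delta)=\frac{G_m+W_m\sqrt{\log(1/\delta)}}{\sqrt m}. \tag{4}$$
We write $\Phi_m(|e|,\delta)$ for the same quantity with $|e_i|$ in place of $a_i$.

**Theorem 1.** *Let $X$, $y$ and $\beta_0$ be arbitrary, and let $r\ge200\,dL$. With probability at least $1-\delta$, the estimator of Algorithm 1 is unique and satisfies*
$$\|\tilde\beta-\hat\beta\|_X\le 9\,\Phi_{r/40}(a,\delta)+7\sqrt{dL/r}\;\|\beta_0-\hat\beta\|_X . \tag{5}$$
*Consequently, on the same event,*
$$\|\tilde\beta-\hat\beta\|_X\le 9\,\Phi_{r/40}(|e|,\delta)+90\sqrt{dL/r}\;\|\beta_0-\hat\beta\|_X . \tag{6}$$
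*Both bounds persist if the probabilities are increased. Bound (5) also holds if the algorithm is run with any numbers $a_i\ge|y_i-x_i^T\beta_0|$.*

To compare this with other sampling methods, let $\Gamma_\pi=\sum_ie_i^2u_iu_i^T/\pi_i$. The matrix $\Gamma_\pi/r$ is the covariance of the linearized, whitened error for $r$ independent draws from $\pi$.

**Corollary 1.** *For every probability vector $\pi$, the leading term of (6) obeys*
$$9\,\Phi_{r/40}(|e|,\delta)\le 57\,\frac{\sqrt{\operatorname{tr}\Gamma_\pi}+\sqrt{t\|\Gamma_\pi\|}}{\sqrt r}.$$
*Its contribution to $\|\tilde\beta-\hat\beta\|$ is therefore at most $57(1+\sqrt t)\,\sigma_b/(\lambda\sqrt r)$. This is smaller than the right side of (2), for every $\pi$ and every $\delta\le1/100$.*

*Remarks on Theorem 1.* (a) The condition on $r$ involves only $d$ and $\delta$. For $d\ge2$ it is weaker than the condition for (2), whatever $\pi$ is.

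(b) The pilot need not be consistent, and its residuals may vanish. Suppose that $r\ge180^2dL$ and that each output is used as the next pilot. After $j$ rounds, (6) gives error at most $18\Phi_{r/40}(|e|,\delta)+2^{-j}\|\beta_0-\hat\beta\|_X$, with probability at least $1-j\delta$.

(c) Trimming can change the rate. If the $j$th largest $\|z_i\|$ is at most $j^{-\alpha}$ with $\alpha>1$, then $\Phi_m=O(\sqrt t\,m^{1/2-\alpha})$, uniformly in $n$.

(d) No bound logarithmic in $1/\delta$ holds for all unmodified distributions $\pi$. Take $d=1$, $x_i=1$, $y=(1,0,\dots,0)$ and uniform sampling with $r=4\delta n\ge1$. With probability at least $2\delta$, the first row is drawn with at most $2r$ others. The error is then at least of order $1/r$, while $\sigma_b/\sqrt r\le2\sqrt\delta/r$.

We next show that (4) is the right quantity. A *scheme with budget $r$* is given $X$, $\beta_0$ and $a$, so it knows every gradient norm. It reads responses one at a time, adaptively and with internal randomness, and returns any estimate $\beta^*$. The expected number of responses read must be at most $r$, whatever $y$ is. For a given pilot, this class contains uniform, leverage-based, gradient-based, A-optimal, L-optimal and volume sampling, as well as Algorithm 1. Define
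$$\mathcal Y(a)=\{y:\ |y_i-x_i^T\beta_0|=a_i\ \text{for all } i\},$$
$$\mathcal Y(a,\rho)=\{y:\ |y_i-x_i^T\beta_0|\le a_i\ \text{for all } i,\ \ \|\hat\beta(y)-\beta_0\|_X\le\rho\}.$$
The second set describes data for which the pilot is known to be accurate. A scheme is *$(\varepsilon,\delta)$-accurate* on a set if $\Pr(\|\beta^*-\hat\beta\|_X>\varepsilon)\le\delta$ for each $y$ in that set.

**Theorem 2.** *Fix any $X$, $\beta_0$ and $a$, and any scheme with budget $r$.*

*(a) If $r\ge\max(d,t)$ and the scheme is $(\varepsilon,\delta)$-accurate on $\mathcal Y(a)$, then*
$$\varepsilon\ge\Phi_{4r}(a,\delta)/16 .$$

*(b) Let $\delta\le1/200$, $r\ge200\,dL$ and $\rho\ge6\Phi_{r/40}(a,\delta)$. If the scheme is $(\varepsilon,\delta)$-accurate on $\mathcal Y(a,\rho)$, then*
$$\varepsilon\ge\Phi_{8r}(a,2\delta)/32 .$$

By (5), Algorithm 1 has error at most $16\Phi_{r/40}$ on $\mathcal Y(a,\rho)$ whenever $\rho\le\sqrt{r/(dL)}\,\Phi_{r/40}$. Part (b) shows that it is minimax optimal, up to universal factors in the error and the budget, throughout the range
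$$6\,\Phi_{r/40}\le\rho\le\sqrt{r/(dL)}\;\Phi_{r/40}.$$

For a poor pilot, the same subsample can be used in the linear estimator
$$\beta^{\rm lin}=\beta_0+(X^TX)^{-1}\sum_{i\in S}p_i^{-1}x_i(y_i-x_i^T\beta_0). \tag{7}$$
By (11) below, its error is at most $6\Phi_{r/40}(a,\delta)$ with no pilot term, which matches part (a). Moreover $\Phi_{cm}\le\Phi_m/\sqrt c$ for $c\ge1$. Hence the least budget giving $(\varepsilon,\delta)$-accuracy on $\mathcal Y(a)$ equals
$$\inf\{m>0:\ \Phi_m(a,\delta)\le\varepsilon\},$$
up to a universal factor and an additive $O(dL)$.

For the mean-squared error, the constant can also be identified. Let
$$F_s(h)=\min\Big\{\sum_i(p_i^{-1}-1)h_i^2:\ p\in[0,1]^n,\ \sum_ip_i\le s\Big\},$$
where terms with $h_i=0$ are zero.

**Theorem 3.** *Let $h_i=\|z_i\|$. For every $X$, $\beta_0$, $a$ and $r>0$,*
$$F_{r\exp(3\sqrt{d/r})}(h)\ \le\ \inf\ \max_{y\in\mathcal Y(a)}\mathbb E\|\beta^*-\hat\beta\|_X^2\ \le\ F_r(h),$$
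*where the infimum is over all schemes with budget $r$. The upper bound is attained by (7) with probabilities $P_r(h)$.*

Thus, in mean square, adaptivity, dependence and bias together save at most a factor $e^{3\sqrt{d/r}}$ in subsample size. The proof works for any vectors $z_i\in\mathbb R^d$. Taking $z_i=a_ix_i$ gives the same statement for the loss $\|X^TX(\beta^*-\hat\beta)\|^2$ and the capped probabilities of [1].

## 5 Comparison with Norm-based Sampling

Theorem 3 says that gradient norms suffice in mean square. At high confidence they do not. Call a Poisson design *norm-based* if $p_i$ is a function of $(\|x_i\|,\ell_i,|e_i|)$, where the function may be tailored to the data set.

**Proposition 1.** *Let $k\ge9$ be a perfect square, $d=k+1$ and $\delta=e^{-k}$. For every sufficiently large $r$ there is a data set with $X^TX=I$ and $\beta_0=\hat\beta$ on which:*

*(a) Algorithm 1 has error at most $160\,k/\sqrt r$ with probability at least $1-\delta$.*

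*(b) For every norm-based design of expected size at most $r$, with probability greater than $\delta$, the estimator (1) is not unique or has error at least $k^{5/4}/\sqrt{2r}$.*

Since $X^TX=I$, part (b) covers uniform, leverage-based, gradient-based, A-optimal and squared-residual sampling, and all their mixtures. The squared errors differ by a factor of order $\sqrt{\log(1/\delta)}$, which here is of order $\sqrt d$.

## 6 Conclusion

A few directional corrections give gradient sampling an error bound with optimal dependence on the data and on the confidence level. The bound needs $O(d\log(d/\delta))$ rows and no regularity assumptions. Its optimality is relative to schemes that see the magnitudes, but not the signs, of the unsampled pilot residuals. It concerns subsample size rather than running time.

We have not optimized the numerical constants. It remains open to find the exact constant for quantiles, as Theorem 3 does for the mean-squared error.

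## S Supplementary: Technical Results

### S.1 Lemmas for proving Theorem 1

By (3), $T_m(h)$ is nondecreasing and positively homogeneous in $h$, and nonincreasing in $m$. Also,
$$T_{m+m'}(h+h')\le T_m(h)+T_{m'}(h'),\qquad \sum_{i\notin S}h_i\ge T_m(h)\ \text{ if }|S|\le m. \tag{8}$$
The first inequality follows from $\min(x+x',\tau)\le\min(x,\tau)+\min(x',\tau)$. The second follows from $\sum_i\min(h_i,\tau)\le\sum_{i\notin S}h_i+|S|\tau$.

**Lemma 1.** *Let $\psi_\tau(x)=\tau^2-(\tau-x)_+^2$.*

*(i) The design $P_s(h)$ attains $F_s(h)$, and $F_s(h)=\max_{\tau\ge0}\{\sum_i\psi_\tau(h_i)-s\tau^2\}$.*

*(ii) If $s>2m$, then $F_s(h)\le T_m(h)^2/(s-2m)$ and $\tau_s(h)\le T_m(h)/(s-m)$.*

*(iii) $F_{cs}(h)\le F_s(h)/c$ for $c\ge1$.*

*Proof.* (i) For $\tau>0$, the minimum of $(p^{-1}-1)x^2+\tau^2p$ over $p\in[0,1]$ is $\psi_\tau(x)$, attained at $p=\min(1,x/\tau)$. So every feasible design has objective at least $\sum_i\psi_\tau(h_i)-s\tau^2$. Equality holds for $P_s(h)$ and $\tau=\tau_s(h)$. When $\tau_s(h)=0$, both sides are zero.

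(ii) Since $\psi_\tau(x)\le2\tau\min(x,\tau)$, part (i) gives
$$F_s(h)\le\max_{\tau\ge0}\{2\tau(T_m(h)+m\tau)-s\tau^2\}=T_m(h)^2/(s-2m).$$
At $\tau=\tau_s(h)$ we have $s\tau=\sum_i\min(h_i,\tau)\le T_m(h)+m\tau$, which is the second claim.

(iii) Replace $p_i$ by $p_i'=\min(1,cp_i)$, and note that $1/p_i'-1\le(1/p_i-1)/c$. ∎

**Lemma 2.** *Let $v_1,\dots,v_J$ be unit vectors and $h_i=(\sum_j\langle z_i,v_j\rangle^2)^{1/2}$. Then $T_{2m}(h)\le2\sqrt J\,W_m$. In particular, $G_{2m}\le2\sqrt d\,W_m$.*

*Proof.* Let $g=\sum_j\gamma_jv_j$, with independent standard normal $\gamma_j$. Then $\langle z_i,g\rangle$ is distributed as $h_i\gamma_1$. Since $\mathbb E\min(|\gamma_1|,1)>1/2$,
$$\mathbb E\min(|\langle z_i,g\rangle|,\tau)\ge\tfrac12\min(h_i,\tau).$$
Therefore, for each $\tau\ge0$,
$$\tfrac12\Big\{\sum_i\min(h_i,\tau)-2m\tau\Big\}\le\mathbb E\,T_m\big((|\langle z_i,g\rangle|)_i\big)\le W_m\,\mathbb E\|g\|\le\sqrt J\,W_m .$$
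Maximize over $\tau$. For the last claim, take an orthonormal basis. ∎

**Lemma 3.** *Put $m=r/40$ and $\Phi=\Phi_m(a,\delta)$. The probabilities of Algorithm 1, and any larger ones, satisfy*
$$\operatorname{tr}V(p)\le\tfrac32\Phi^2,\qquad K\|V(p)\|\le3\Phi^2 .$$
*Whenever $p_i<1$, they also satisfy*
$$\|z_i\|/p_i\le b:=\sqrt{d/8}\;W_m/m,\qquad \ell_i/p_i\le8d/r .$$

*Proof.* If at most $s$ of the $z_i$ are nonzero, each of these rows has $p_i=1$, and the claims about the $z_i$ are trivial. Assume otherwise, and use $F_s(h^k)$ as a potential.

Since $|\langle z_i,v_k\rangle|\le\|z_i\|\le h_i^k$, we have $h_i^k\le h_i^{k+1}\le\sqrt2\,h_i^k$. The first inequality implies $\tau_s(h^{k+1})\ge\tau_s(h^k)$. The second then implies that $p^{k+1}:=P_s(h^{k+1})$ is entrywise at most $q^k$. By Lemma 1(i),
$$F_s(h^{k+1})=\sum_i\Big(\frac1{p_i^{k+1}}-1\Big)(h_i^k)^2+v_k^TV(p^{k+1})v_k\ \ge\ F_s(h^k)+\nu_k .$$
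Summing over $k$ gives $K\nu_{k_*}\le F_s(h^K)$. Since $p\ge q^{k_*}\ge p^{k_*}$,
$$K\|V(p)\|\le2F_s(h^K),\qquad \operatorname{tr}V(p)\le F_s(h^{k_*})\le F_s(h^K). \tag{9}$$

We now bound the final potential. We have $h_i^K\le\sqrt2\|z_i\|+(\sum_{k<K}\langle z_i,v_k\rangle^2)^{1/2}$. Also $K\le3t/2$, because $t\ge\log100$. By (8) and Lemma 2,
$$T_{3m}(h^K)\le\sqrt2\,G_m+2\sqrt K\,W_m\le\sqrt{6m}\;\Phi .$$
As $s=10m$, Lemma 1(ii) gives $F_s(h^K)\le6m\Phi^2/(4m)$. With (9), this proves the first two claims.

If $p_i<1$, then $p_i\ge p_i^0=h_i^0/\tau_s(h^0)$. By Lemmas 1(ii) and 2,
$$\|z_i\|/p_i\le\tau_s(h^0)\le\sqrt2\,G_{2m}/(8m)\le b .$$
The bound on $\ell_i/p_i$ follows from step (5) in all cases. ∎

We also use two published inequalities.

*Talagrand's inequality* (Klein and Rio [20, Theorem 1.1], applied to unit linear functionals). Let $Z$ be a sum of independent centered vectors of norm at most $b$, with covariance $V$. Put $w=\|V\|+2b\,\mathbb E\|Z\|$. Then, for $x>0$,
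$$\Pr(\|Z\|\ge\mathbb E\|Z\|+x)\le\exp\{-x^2/(2w+3bx)\}.$$
Take $x=\sqrt{2wK}+3bK$, and use $2\sqrt{bK\,\mathbb E\|Z\|}\le bK+\mathbb E\|Z\|$ and $\mathbb E\|Z\|\le\sqrt{\operatorname{tr}V}$. With probability at least $1-e^{-K}$,
$$\|Z\|\le2\sqrt{\operatorname{tr}V}+\sqrt{2K\|V\|}+4bK. \tag{10}$$

*Matrix Bernstein inequality* (Tropp [21, Theorem 1.4], applied to both signs). Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le\kappa$ and $\|\sum_i\mathbb EY_i^2\|\le\kappa$. Then
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge\eta\Big)\le2d\exp\{-\eta^2/(2\kappa+2\kappa\eta/3)\}.$$

### S.2 Proof of Theorem 1

Keep $m$, $\Phi$ and $b$ from Lemma 3. Write $y_i-x_i^T\beta_0=\omega_ia_i$ with $|\omega_i|\le1$, and let $I_i=\mathbf 1\{i\in S\}$. Define
$$\Delta=(X^TX)^{1/2}(\hat\beta-\beta_0)=\sum_i\omega_iz_i,$$
$$Z=\sum_i\Big(\frac{I_i}{p_i}-1\Big)\omega_iz_i,\qquad A=\sum_i\frac{I_i}{p_i}u_iu_i^T .$$

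Rows with $p_i=1$ contribute nothing to $Z$. The other summands have norm at most $b$, and the covariance of $Z$ is at most $V(p)$. Furthermore,
$$4bK\le6t\sqrt{d/8}\;W_m/m\le6\sqrt{5dt/r}\;\Phi\le\Phi .$$
By (10) and Lemma 3, with probability at least $1-\delta/2$,
$$\|\beta^{\rm lin}-\hat\beta\|_X=\|Z\|\le(2\sqrt6+1)\Phi\le6\Phi. \tag{11}$$

Next take $Y_i=(I_i/p_i-1)u_iu_i^T$ and $\kappa=8d/r$. Lemma 3 gives $\|Y_i\|\le\kappa$ and
$$\sum_i\mathbb EY_i^2=\sum_i(p_i^{-1}-1)\ell_iu_iu_i^T\preceq\kappa I .$$
Let $\eta=\sqrt{19dL/r}$, so that $\eta<1/3$. The matrix Bernstein inequality yields
$$\Pr(\|A-I\|\ge\eta)\le2de^{-L}=\delta/2. \tag{12}$$

When $\|A-I\|<\eta$, the matrix $A$ is invertible. The normal equations of (1) read $A(X^TX)^{1/2}(\tilde\beta-\beta_0)=\Delta+Z$. Hence
$$(X^TX)^{1/2}(\tilde\beta-\hat\beta)=A^{-1}\{Z+(I-A)\Delta\}.$$
By (11) and (12), with probability at least $1-\delta$ this vector has norm at most $\frac32(6\Phi+\eta\|\Delta\|)$. This proves (5).

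For (6), note that $a_i\le|e_i|+|\langle u_i,\Delta\rangle|$. For every unit vector $v$, Cauchy–Schwarz gives
$$\sum_i\|u_i\|\,|\langle u_i,\Delta\rangle|\le\sqrt d\,\|\Delta\|,\qquad \sum_i|\langle u_i,v\rangle\langle u_i,\Delta\rangle|\le\|\Delta\| .$$
Applying (8) with $m'=0$,
$$\Phi_m(a,\delta)\le\Phi_m(|e|,\delta)+(\sqrt d+\sqrt t)\|\Delta\|/\sqrt m .$$
Since $L\ge\log400$, we have $\sqrt d+\sqrt t\le1.41\sqrt{dL}$. Finally, $9\cdot1.41\sqrt{40}+7<90$. ∎

### S.3 Proof of Corollary 1

Drop the trimming and apply Cauchy–Schwarz with weights $\pi_i$:
$$\Big(\sum_i|e_i|\,\|u_i\|\Big)^2\le\operatorname{tr}\Gamma_\pi,\qquad\Big(\sum_i|e_i\langle u_i,v\rangle|\Big)^2\le v^T\Gamma_\pi v .$$
Since $9\sqrt{40}<57$, the first claim follows. The second follows from $\|\Gamma_\pi\|\le\operatorname{tr}\Gamma_\pi\le n\sigma_b^2/\lambda$ and $\|\beta\|\le\|\beta\|_X/\sqrt{n\lambda}$. The third follows from $57(1+\sqrt t)<3e^t$ for $t\ge\log100$. ∎

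### S.4 Lemmas for proving Theorems 2 and 3

Responses with $a_i=0$ are known in advance, so we omit those indices. Put $h_i=\|z_i\|$ and $\hat z_i=z_i/h_i$. A vector $y\in\mathcal Y(a)$ corresponds to signs $\omega_i\in\{-1,1\}$. The task is to estimate $\Delta=\sum_i\omega_iz_i$ by $\Delta^*=(X^TX)^{1/2}(\beta^*-\beta_0)$. Projection onto the compact convex set $\mathcal Z=\{\sum_iw_iz_i:|w_i|\le1\}$ cannot increase the error, so we assume $\Delta^*\in\mathcal Z$.

The *transcript* $\mathcal T$ consists of the scheme's random seed, the set $S$ of indices read, and their signs. Suppose the signs are independent with means $\mu_i$. For a fixed seed, the event that a given transcript occurs constrains only the signs read in it. So, given $\mathcal T$, the unread signs remain independent with their original means, and
$$D:=\mathbb E[\Delta-\Delta^*\mid\mathcal T]=\sum_{i\in S}\omega_iz_i+\sum_{i\notin S}\mu_iz_i-\Delta^* . \tag{13}$$

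**Lemma 4.** *If all $|\mu_i|\le1/2$ and the scheme is $(\varepsilon,\delta)$-accurate on $\mathcal Y(a)$, then $\Pr(\|D\|>\varepsilon)\le12\delta$.*

*Proof.* Condition on $\mathcal T$ and put $N=\sum_{i\notin S}(\omega_i-\mu_i)\langle z_i,D\rangle$. Each $\omega_i-\mu_i$ has kurtosis $(1+3\mu_i^2)/(1-\mu_i^2)\le3$, so $\mathbb EN^4\le3(\mathbb EN^2)^2$. Hölder's inequality then gives $\mathbb E|N|\ge(\mathbb EN^2/3)^{1/2}$. On the other hand,
$$\tfrac12\mathbb E|N|=\mathbb EN_+\le\{\mathbb EN^2\,\Pr(N\ge0)\}^{1/2}.$$
Hence $\Pr(N\ge0)\ge1/12$, which also holds if $N\equiv0$. When $N\ge0$, we have $\|\Delta-\Delta^*\|\ge\|D\|$. Averaging over $\mathcal T$ gives $\delta\ge\Pr(\|D\|>\varepsilon)/12$. ∎

Now draw $\xi\sim N(0,I_d)$ and, given $\xi$, draw independent signs with means $\mu_i(\xi)$. Then (13), taken conditionally on $\xi$, defines $D(\mathcal T,\xi)$. All derivatives below are in $\xi$, with $\mathcal T$ fixed.

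**Lemma 5.** *Let the $\mu_i$ be Lipschitz, with $|\mu_i|<1$ almost everywhere. There is a random vector $\Lambda$ such that*
$$\mathbb E\|\Lambda\|^2=d+\mathbb E\sum_{i\in S}\frac{\|\nabla\mu_i\|^2}{1-\mu_i^2},\qquad \mathbb E\operatorname{div}B=-\mathbb E\langle B,\Lambda\rangle$$
*for every bounded vector field $B(\mathcal T,\xi)$ that is uniformly Lipschitz in $\xi$.*

*Proof.* Fix the seed. There are finitely many transcripts. The joint density of a transcript and $\xi$ is
$$f=(2\pi)^{-d/2}e^{-\|\xi\|^2/2}\prod_{i\in S}\frac{1+\omega_i\mu_i(\xi)}2 .$$
Take
$$\Lambda=\nabla\log f=-\xi+\sum_{i\in S}\frac{\omega_i\nabla\mu_i}{1+\omega_i\mu_i}.$$
Summing $\int\operatorname{div}(fB)\,d\xi=0$ over transcripts gives the second identity. Given $\xi$, the terms of the last sum, taken in the order read, are martingale differences. Their conditional second moments are $\|\nabla\mu_i\|^2/(1-\mu_i^2)$, which gives the first identity. Finally, average over the seed. ∎

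### S.5 Proof of Theorem 2

We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by taking a limit.

*Part (a), the term $G$.* Let $\mu_i(\xi)$ be $\langle\hat z_i,\xi\rangle/4$ clipped to $[-\frac12,\frac12]$, and let $\chi_i=\mathbf 1\{|\langle\hat z_i,\xi\rangle|<2\}$. Then $\nabla\mu_i=\chi_i\hat z_i/4$ almost everywhere, so Lemma 5 gives
$$\mathbb E\|\Lambda\|^2\le d+r/12\le13r/12 .$$
Let $\mathcal E=\{\|D\|\le\varepsilon\}$. Lemma 4, applied for each $\xi$, gives $\Pr(\mathcal E)\ge0.88$. Since $\Pr(\chi_i=0)<0.05$, we have $\mathbb E[\mathbf 1_{\mathcal E}\chi_i]\ge1/2$ for every $i$.

Take $B=D/(\varepsilon^2+\|D\|^2)^{1/2}$, so that $\|B\|\le1$. The Jacobian of $x\mapsto x/(\varepsilon^2+\|x\|^2)^{1/2}$ is symmetric and at least $\varepsilon^2(\varepsilon^2+\|x\|^2)^{-3/2}I$. The Jacobian of $D$ is $\frac14\sum_{i\notin S}\chi_ih_i\hat z_i\hat z_i^T\succeq0$. Taking the trace of their product,
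$$\operatorname{div}B\ge\frac{\mathbf 1_{\mathcal E}}{8\sqrt2\,\varepsilon}\sum_{i\notin S}\chi_ih_i .$$
For every $\tau\ge0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\notin S}\chi_ih_i\Big]\ge\sum_i\min(h_i,\tau)\,\mathbb E[\mathbf 1_{\mathcal E}\chi_i]-\tau\,\mathbb E|S|\ge\frac12\Big\{\sum_i\min(h_i,\tau)-2r\tau\Big\}.$$
Maximize over $\tau$ and use $\mathbb E\operatorname{div}B\le\mathbb E\|\Lambda\|$. This gives
$$G_{2r}\le16\sqrt2\,\varepsilon\sqrt{13r/12}\le24\,\varepsilon\sqrt r. \tag{14}$$

*Part (a), the term $W$.* Let $v$ attain $W_{4r}$, and put $\theta=\sqrt{t/(10r)}\le1/2$. Let $Q_0$ be the law of the transcript when all $\mu_i=0$. Let $Q_1$ be its law when $\mu_i=\theta\operatorname{sign}\langle z_i,v\rangle$. Write $D_0$ and $D_1$ for the corresponding functions (13).

Let $\mathcal E'=\{|S|\le4r,\ \|D_0\|\le\varepsilon\}$. Markov's inequality and Lemma 4 give $Q_0(\mathcal E')\ge1-\frac14-12\delta\ge\frac12$.

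Suppose that $\theta W_{4r}>2\varepsilon$. On $\mathcal E'$, (8) gives
$$\langle v,D_1-D_0\rangle=\theta\sum_{i\notin S}|\langle z_i,v\rangle|\ge\theta W_{4r}>2\varepsilon ,$$
so $\|D_1\|>\varepsilon$. Hence $Q_1(\mathcal E')\le12\delta$ by Lemma 4. Data processing for the Kullback–Leibler divergence gives
$$\mathrm{KL}(Q_0\|Q_1)\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(12\delta)\big)\ge\tfrac12\log\frac1{48\delta}>\frac t{15},$$
where the last step uses $t\ge\log100$. But the chain rule gives
$$\mathrm{KL}(Q_0\|Q_1)\le-\tfrac12\log(1-\theta^2)\;\mathbb E_{Q_0}|S|\le\tfrac23\theta^2r=\frac t{15}.$$
This contradiction shows that $\theta W_{4r}\le2\varepsilon$, and so $\sqrt t\,W_{4r}\le7\varepsilon\sqrt r$. Together with (14) and $G_{4r}\le G_{2r}$, we obtain $\Phi_{4r}(a,\delta)\le31\varepsilon/2$. This proves (a).

*Part (b).* From the given scheme we build one for $\mathcal Y(a)$. First sample with the probabilities of Algorithm 1 and form the estimate $\Delta+Z$ given by (7). Project it onto $\mathcal Z$, and write the result as $\sum_iw_iz_i$ with $|w_i|\le1$. By (11), with probability at least $1-\delta/2$,
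$$\Big\|\Delta-\sum_iw_iz_i\Big\|\le\rho .$$

Define $y_i'=x_i^T\beta_0+a_i(\omega_i-w_i)/2$. Reading $y_i$ reveals $y_i'$. The target for $y'$ is $\Delta'=(\Delta-\sum_iw_iz_i)/2$, so $y'\in\mathcal Y(a,\rho)$ on the event above. Run the given scheme on $y'$ with fresh randomness, and return $\sum_iw_iz_i$ plus twice its estimate of $\Delta'$.

The new scheme has budget $2r$ and is $(2\varepsilon,2\delta)$-accurate on $\mathcal Y(a)$. Part (a) gives $2\varepsilon\ge\Phi_{8r}(a,2\delta)/16$. ∎

### S.6 Proof of Theorem 3

With $p=P_r(h)$, the estimator (7) has risk $\operatorname{tr}V(p)=F_r(h)$. This is the upper bound.

For the lower bound, fix $\tau>0$ and put
$$\sigma^2=\sqrt{d/r},\qquad c_i=(\tau-h_i)_+,\qquad \phi_i=\frac{\sigma c_i}{\tau}\langle\hat z_i,\xi\rangle,\qquad \mu_i=\sin\phi_i .$$
By Lemma 5 and (13),
$$\mathbb E\|\Lambda\|^2=d+\frac{\sigma^2}{\tau^2}\,\mathbb E\sum_{i\in S}c_i^2,\qquad \operatorname{div}D=\frac\sigma\tau\sum_{i\notin S}h_ic_i\cos\phi_i .$$
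Expanding $\mathbb E\|D+(\tau/\sigma)\Lambda\|^2\ge0$ gives
$$\mathbb E\|D\|^2\ge\mathbb E\Big[2\sum_{i\notin S}h_ic_i\cos\phi_i-\sum_{i\in S}c_i^2\Big]-\frac{\tau^2d}{\sigma^2}.$$

The risk averaged over this prior is $\mathcal R=\mathbb E\|D\|^2+\mathbb E\sum_{i\notin S}h_i^2\cos^2\phi_i$, where the second term is the variance due to the unread signs. Adding $\tau^2(\mathbb E|S|-r)\le0$, we obtain
$$\mathcal R\ge\sum_i\mathbb EH_i-\tau^2(r+d/\sigma^2),\qquad 
H_i=\begin{cases}2h_ic_i\cos\phi_i+h_i^2\cos^2\phi_i,&i\notin S,\\ \tau^2-c_i^2,&i\in S.\end{cases}$$

We bound $H_i$ in a way that does not depend on whether row $i$ is read.

- If $h_i\ge\tau$, then $c_i=\phi_i=0$, so $H_i\ge\tau^2=\psi_\tau(h_i)$.
- If $h_i<\tau$, then $\tau^2-c_i^2=2h_ic_i+h_i^2=\psi_\tau(h_i)$. So $H_i\ge2h_ic_i\cos\phi_i+h_i^2\cos^2\phi_i$ in both cases.

The variable $\phi_i$ is centered Gaussian with variance at most $\sigma^2$. Thus $\mathbb E\cos\phi_i\ge e^{-\sigma^2/2}$ and, by Jensen's inequality, $\mathbb E\cos^2\phi_i\ge e^{-\sigma^2}$. It follows that $\mathbb EH_i\ge e^{-\sigma^2}\psi_\tau(h_i)$ for all $i$.

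Since $r+d/\sigma^2=r(1+\sigma^2)\le re^{\sigma^2}$, the maximum risk is at least
$$e^{-\sigma^2}\Big\{\sum_i\psi_\tau(h_i)-re^{2\sigma^2}\tau^2\Big\}.$$
Take the supremum over $\tau$. By Lemma 1(i) and (iii), the maximum risk is at least $e^{-\sigma^2}F_{re^{2\sigma^2}}(h)\ge F_{re^{3\sigma^2}}(h)$. ∎

### S.7 Proof of Proposition 1

Let $N$ be a large multiple of $2\sqrt k$. For $j=0,\dots,k$, group $j$ consists of $N$ rows equal to $N^{-1/2}$ times the $j$th coordinate vector. In group $0$, all responses are $\pm\sqrt{k/N}$. In each other group, $N/\sqrt k$ responses are $\pm\sqrt{k/N}$ and the rest are zero. The two signs are equally frequent in every group. Then $X^TX=I$ and $\hat\beta=0$, and we take $\beta_0=0$.

(a) The norms $\|z_i\|$ sum to $\sqrt k$ in group $0$ and to $1$ in each other group. So $G_0=k+\sqrt k\le4k/3$ and $W_0=\sqrt{2k}$. With $t=k$, Theorem 1 bounds the error by
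$$9\sqrt{40}\,(4/3+\sqrt2)\,k/\sqrt r\le160\,k/\sqrt r .$$

(b) A norm-based design gives the same probability to all $N(1+\sqrt k)$ rows with nonzero response. The number $M$ of sampled rows in group $0$ therefore has mean at most $r/\sqrt k$, and $\Pr(M\le2r/\sqrt k)\ge1/2$. If $M=0$, the estimator is not unique. Otherwise its coordinate $0$ equals $\sqrt k\,\bar\omega$, where $\bar\omega$ is the mean of the $M$ sampled signs.

First consider $M$ independent fair signs. A standard normal $\gamma$ satisfies $\Pr(|\gamma|\ge\sqrt k)\ge4e^{-k}$ for $k\ge9$. By the central limit theorem, there is $M_0=M_0(k)$ such that
$$\Pr\big(|\bar\omega|\ge\sqrt{k/M}\big)\ge3\delta\qquad\text{for all }M\ge M_0 .$$
For $1\le M<M_0$, we have $\Pr(|\bar\omega|\ge1/M_0)\ge1/2$. So, for large $r$ and all $1\le M\le2r/\sqrt k$,
$$\Pr\big(|\bar\omega|\ge k^{3/4}/\sqrt{2r}\big)\ge3\delta .$$

Given $M$, the actual signs are a sample without replacement from a balanced population of size $N$. As $N\to\infty$, their law converges to that of independent fair signs, uniformly over $M\le2r/\sqrt k$. For large $N$, the conditional probability above therefore exceeds $2\delta$. The unconditional probability of failure then exceeds $\delta$. ∎
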